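# Quantifying identifiability in nonlinear additive noise models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $Y=f(X)+N$ with Gaussian noise, any nonlinearity of $f$ makes the causal direction identifiable. We determine how much nonlinearity is needed with $n$ observations. Let $R^2$ be the fraction of the variance of $Y$ explained by $f(X)$, and let $\delta^2$ be the fraction of the variance of $f(X)$ not explained by a linear function of $X$. We allow all Lipschitz mechanisms and all cause distributions with a bounded fifth moment. We show that the direction can be determined uniformly if $\delta^2\log n$ stays above
$$\kappa(R^2)=\frac{1+R^2}{4R^2}+\frac{\log R^2}{2(1-R^2)},$$
and that no procedure improves on guessing if it stays below. The required sample size is thus $\exp((\kappa+o(1))/\delta^2)$. Only nearly exponential mechanisms can be this difficult. For a Gaussian cause and a perturbation of fixed shape, the threshold is $n^{-1/2}$, except for quadratic perturbations at $R^2=1/3$, where it is $n^{-1/4}$.

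## 1. Introduction

We consider the additive noise model
$$Y=f(X)+N,\qquad N\text{ independent of }X.\tag{1.1}$$
Following [8], one infers that $X$ causes $Y$ when the data fit (1.1) and do not fit any backward model
$$X=g(Y)+M,\qquad M\text{ independent of }Y.\tag{1.2}$$
Under smoothness conditions, the distributions admitting both representations were classified in [16], see also [14]. The only ones with Gaussian $N$ are linear and jointly Gaussian. Hence Gaussian noise and a nonlinear mechanism together identify the causal direction.

Consistency of the resulting methods for a fixed distribution is proved in [11, 12, 13]. The guarantees in [4, 9] depend on a population gap between correct and incorrect graphs, and nearly linear mechanisms are examined by simulation in [8, 13]. We know of no published result that determines the sample size needed to exclude (1.2) at a given level of nonlinearity.

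Sokol, Maathuis and Falkeborg [15] studied the analogous problem for linear models with contaminated Gaussian noise, and found a transition at contamination level $n^{-1/2}$. They asked what happens when the structural equations are nearly linear, or the noise nearly additive. One might expect $n^{-1/2}$ again. The following example shows why the answer is different.

**Example 1.1.** For $k,\tau>0$, let
$$m(x,y)=\exp\big(kx-\tau e^x+ye^x-y^2/2\big).\tag{1.3}$$
With $z=x+\log(\tau-y)$ for $y<\tau$, this function factorizes in two ways:
$$m(x,y)=e^{kx-\tau e^x+e^{2x}/2}\cdot e^{-(y-e^x)^2/2}=(\tau-y)^{-k}e^{-y^2/2}\cdot e^{kz-e^z}.\tag{1.4}$$
The first has the form (1.1), with $f(x)=e^x$ and Gaussian noise. The second has the form (1.2), with $g(y)=-\log(\tau-y)$ and log-gamma noise. This does not contradict identifiability, because $m$ is not integrable. However, if $\tau^2>4k$, then $m$ has a local maximum which is separated from the divergent part by a saddle point. A sample drawn from around the maximum shows no conflict with either direction until it is large enough to reach the saddle. ∘

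Our main result is that this is the worst case, and that the depth of the saddle gives the exact exponential order of the required sample size.

The algebra in Example 1.1 has classical roots. Dynkin [6] and Ferguson [7] showed that a one-parameter exponential family which is also a location family is Gaussian or log-gamma. Densities with normal and gamma conditionals are treated in [2], and (1.3) is a non-integrable solution of the differential equation in [8, 16]. Our contribution is the quantitative theory.

## 2. Problem statement and main results

Fix $\rho\in(0,1)$ and $K\ge4/\sqrt{\rho(1-\rho)}$. For a distribution $P$ of the form (1.1), define
$$R^2(P)=\frac{\operatorname{Var}f(X)}{\operatorname{Var}Y},\qquad \delta(P)^2=1-\operatorname{Corr}(X,f(X))^2 .$$
We compare two classes of distributions on $\mathbb R^2$.

- $\mathcal F(\delta)$ consists of the models (1.1) where $N$ is standard normal, $f$ is $K$-Lipschitz, $\operatorname{Var}X=1$, $E|X-EX|^5\le K$, $R^2(P)\ge\rho$ and $\delta(P)\ge\delta$.
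- $\mathcal G$ consists of the models (1.2) where $g$ is $K$-Lipschitz and the distributions of $Y$ and $M$ are arbitrary.

No density is assumed for $X$ or $M$, and the unit variances only fix the scales. Some regularity of $g$ is needed, since otherwise any sample with distinct values of $Y$ is interpolated by a noiseless backward model.

Let $\|P-Q\|_\infty$ be the uniform distance between the distribution functions, and let $\|P-Q\|_{tv}=\sup_A|P(A)-Q(A)|$. We also use the metric
$$d(P,Q)=\sup_A\big|\sqrt{P(A)}-\sqrt{Q(A)}\big|,$$
where the supremum is over products of two intervals. Then
$$d(P,Q)^2\le4\|P-Q\|_\infty\le4\|P-Q\|_{tv},\qquad \|P-Q\|_\infty\le2d(P,Q).\tag{2.1}$$
Finally, put
$$B(\rho)=\frac{1-\rho^2}{2\rho}+\log\rho,\qquad \kappa(\rho)=\frac{B(\rho)}{2(1-\rho)}.$$
For $\rho=e^{-s}$ we have $2\kappa(\rho)=(\sinh s-s)/(1-e^{-s})$, so $\kappa$ is positive and decreasing in $\rho$.

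We prove that the distance between $\mathcal F(\delta)$ and $\mathcal G$, in both norms, is $\exp(-(\kappa(\rho)+o(1))/\delta^2)$ (Theorem 4.1). Consequently, the causal direction has a sharp detection threshold at
$$\delta_n=\sqrt{\kappa(\rho)/\log n}$$
(Corollary 4.2). The constant does not depend on $K$. Theorems 4.3 and 4.4 describe when polynomial sample sizes suffice.

## 3. An upper distance bound

We first turn Example 1.1 into a pair of probability distributions. For $k>0$, put
$$t_-=\sqrt{k\rho},\qquad t_+=\sqrt{k/\rho},\qquad \tau=t_-+t_+ .$$
The local maximum of $m$ is at $e^x=y=t_-$, and the saddle is at $e^x=y=t_+$. Let $P_{k,\rho}$ and $Q_{k,\rho}$ have densities proportional to $m\,1_{\{e^x\le t_+\}}$ and $m\,1_{\{y\le t_+\}}$, respectively.

**Theorem 3.1.** *The distribution $P_{k,\rho}$ has the form (1.1) with standard normal noise and has no representation (1.2). The distribution $Q_{k,\rho}$ has the form (1.2) and has no representation (1.1). Moreover,*
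$$\|P_{k,\rho}-Q_{k,\rho}\|_{tv}\le e^{-kB(\rho)}.$$

Thus both models are identifiable, and their causal directions are opposite. The next lemma relates $k$ to the nonlinearity.

**Lemma 3.2.** *In both models, divide $X$ by its standard deviation under $P=P_{k,\rho}$. As $k\to\infty$,*
$$R^2(P)\to\rho,\qquad k\,\delta(P)^2\to\frac1{2(1-\rho)},$$
*and $E_P|X-E_PX|^5$ has a limit smaller than $7$. The mechanisms $f$ and $g$ can be chosen with Lipschitz constants at most $(1+o(1))/\sqrt{\rho(1-\rho)}$.*

## 4. Asymptotic properties of models with near-linear mechanisms

Our main theorem states that no pair of models is closer, on the exponential scale, than the pair in Section 3.

**Theorem 4.1.** *Let $\Delta(P,Q)$ be any one of $d(P,Q)^2$, $\|P-Q\|_\infty$ and $\|P-Q\|_{tv}$. Then*
$$\lim_{\delta\to0}\ \delta^2\log\inf_{P\in\mathcal F(\delta),\,Q\in\mathcal G}\Delta(P,Q)=-\kappa(\rho).$$

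For the statistical consequence, we also allow the additive noise assumption to hold only approximately. Let $\delta_n\to0$ and $0\le\beta_n\to0$. We observe $n$ independent draws from a distribution within total variation distance $\beta_n$ of $\mathcal F(\delta_n)$ or of $\mathcal G$, and must decide which. The *risk* of a decision rule is the sum of its maximal error probabilities under the two hypotheses.

**Corollary 4.2.** *Let $\ell_n=\log\min(n,1/\beta_n)$.*

1. *If $\liminf\delta_n^2\ell_n>\kappa(\rho)$, the rule choosing the class nearest in $d$ to the empirical distribution has risk tending to zero.*
2. *If $\limsup\delta_n^2\ell_n<\kappa(\rho)$, every rule has risk at least $1-o(1)$.*

For $\beta_n=0$, this is the threshold stated in Section 2. For $\beta_n>0$, it shows that a model error of order $\exp(-\kappa(\rho)/\delta^2)$ can hide the direction at any sample size.

Next, we describe the difficult mechanisms. Write $e_\theta(x)=(e^{\theta x}-1)/\theta$, with $e_0(x)=x$.

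**Theorem 4.3.** *There is $c=c(\rho,K)>0$ with the following property. If $P\in\mathcal F(0)$, $Q\in\mathcal G$ and $\|P-Q\|_\infty\le\varepsilon$ for some $\varepsilon\in(0,c]$, then there are $A,b,\theta\in\mathbb R$ such that*
$$|f(x)-A-b\,e_\theta(x)|\le\varepsilon^c\qquad\text{for }|x-EX|\le c\sqrt{\log(1/\varepsilon)}.$$

The distance to the backward models is therefore at least a power of the distance from $f$ to the functions $A+be_\theta$, measured on a fixed interval around $EX$. By Theorem 4.1, no such bound holds with the distance to the linear functions.

Finally, we consider a fixed perturbation with a vanishing coefficient, in the spirit of [15]. Let $P_\gamma$ be the distribution of $(X,Y)$ when
$$Y=bX+\gamma\psi(X)+N,$$
where $X$ and $N$ are independent standard normal and $b>0$. We assume that $\psi$ is measurable, has polynomial growth and is not almost everywhere affine.

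**Theorem 4.4.** *Put $j=2$ if $b^2=1/2$ and $\psi$ is almost everywhere a quadratic polynomial, and put $j=1$ otherwise. Let $0<\gamma_n\to0$. There are tests of $P_{\gamma_n}$ against $\mathcal G$ with risk tending to zero if and only if $\sqrt n\,\gamma_n^{\,j}\to\infty$.*

The value $b^2=1/2$ corresponds to $R^2(P_0)=1/3$. At this value, a quadratic perturbation is tangent to the backward model class.

## 5. Numerical illustration

The bound in Theorem 3.1 holds for every $k$. The table evaluates it at $k=1/(2(1-\rho)\delta^2)$, so that $\rho$ and $\delta^2$ are the nominal values of $R^2(P)$ and $\delta(P)^2$ given by Lemma 3.2.

| $\rho$ | $\kappa(\rho)$ | bound for $\delta^2=0.05$ | bound for $\delta^2=0.01$ |
|---|---|---|---|
| 0.1 | 1.471 | $1.7\times10^{-13}$ | $1.3\times10^{-64}$ |
| 0.2 | 0.494 | $5.1\times10^{-5}$ | $3.5\times10^{-22}$ |
| 1/3 | 0.176 | $3.0\times10^{-2}$ | $2.3\times10^{-8}$ |
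| 0.5 | 0.057 | $3.2\times10^{-1}$ | $3.4\times10^{-3}$ |

A risk below $1/2$ requires $n$ to be at least half the reciprocal of the entry. For instance, with nominal values $R^2=0.2$ and $\delta^2=0.01$, more than $10^{21}$ observations are needed, even when both candidate distributions are known.

## 6. Discussion

We have determined the amount of nonlinearity needed to orient an additive noise model with Gaussian noise. The lower bound on the distance in Theorem 4.1 has two ingredients.

1. Lemma A.4 is a stable form of the Dynkin–Ferguson theorem. A nearly reversible model must agree with Example 1.1, or with its Gaussian limit, near the centre of the data.
2. Lemma A.5 continues this agreement into the tail for as long as the density of $Y$ exceeds the approximation error. If the agreement extends past the saddle, that density must become impossibly large.

The result concerns the worst case over cause distributions, and Theorem 4.4 shows that particular models can be much easier. It also matters that the backward noise is unrestricted, as it is for methods based on independence of residuals. Assuming Gaussian noise in both directions would exclude $Q_{k,\rho}$ by assumption.

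Several questions remain. What is the best exponent in Theorem 4.3? Which constant replaces $\kappa$ in graphs with more than two variables? Does a computationally practical method attain the threshold of Corollary 4.2? Such a method would have to use the few most extreme observations.

## Appendix A: Proofs

Throughout, $\varphi$ is the standard normal density.

### A.1. Proofs for Section 3

*Proof of Theorem 3.1.* Since $t_+<\tau$, the two representations follow from (1.4). Under $P_{k,\rho}$, the conditional distribution of $X$ given $Y=y$ has the same finite right endpoint for all $y$. A representation (1.2) would therefore have $g(Y)$ constant, making $X$ and $Y$ independent, which they are not. The same argument applies to $Q_{k,\rho}$ with the coordinates exchanged.

With $t=e^x$, the measure $m\,dx\,dy$ is proportional to
$$\mu(dt,dy)=t^{k-1}e^{-\tau t+t^2/2}\varphi(y-t)\,dt\,dy .$$
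Let $S=\{t\le t_+\}$ and $S'=\{y\le t_+\}$. For fixed $t$, the section of $S\triangle S'$ is a half-line at distance $|t-t_+|$ from $t$. Its mass under $\varphi(y-t)\,dy$ is at most $\frac12e^{-(t-t_+)^2/2}$. Hence
$$\mu(S\triangle S')\le\tfrac12e^{-t_+^2/2}\int_0^\infty t^{k-1}e^{-t_-t}\,dt=\tfrac12\Gamma(k)\,t_-^{-k}e^{-t_+^2/2}.$$
Next, $t^2/2\ge t_-t-t_-^2/2$. The median of the gamma distribution with shape $k$ and unit scale is below $k$ [5], and $k<t_+^2$. Therefore
$$\mu(S)\ge e^{-t_-^2/2}\int_0^{t_+}t^{k-1}e^{-t_+t}\,dt\ge\tfrac12\Gamma(k)\,t_+^{-k}e^{-t_-^2/2}.$$
It follows that
$$\|P_{k,\rho}-Q_{k,\rho}\|_{tv}=1-\frac{\mu(S\cap S')}{\max\{\mu(S),\mu(S')\}}\le\frac{\mu(S\triangle S')}{\mu(S)}\le\rho^{-k}e^{-k(1/\rho-\rho)/2}.$$
The right-hand side is $e^{-kB(\rho)}$. □

*Proof of Lemma 3.2.* Before rescaling, $V=X-\log t_-$ has density proportional to $e^{kW(v)}$ on $v\le\log(1/\rho)$, where
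$$W(v)=v-(1+\rho)e^v+\rho e^{2v}/2,\qquad W'(v)=(1-e^v)(1-\rho e^v).$$
On this range, $W$ has a unique maximum at $0$, with $W''(0)=-(1-\rho)$. Also, $W(v)\sim v$ as $v\to-\infty$. By Laplace's method, $\sqrt{k(1-\rho)}\,V$ converges to a standard normal variable, together with all moments. Thus $\theta^2=\operatorname{Var}V\sim1/(k(1-\rho))$, and the standardized fifth absolute moment tends to $8\sqrt{2/\pi}<7$.

We have $f(X)=t_-e^V$, and $e^V=1+V+V^2/2+O(|V|^3)$ on the support. Hence $\operatorname{Var}f(X)\sim t_-^2\theta^2\to\rho/(1-\rho)$. The residual variance of $f(X)$ after linear regression on $V$ is asymptotic to $t_-^2\theta^4/2$. This gives $R^2(P)\to\rho$ and $\delta(P)^2\sim\theta^2/2$.

Extend $f$ and $g$ by constants beyond the supports. After rescaling, their slopes are at most $\theta t_+\to1/\sqrt{\rho(1-\rho)}$ and $1/(\theta t_-)\to\sqrt{(1-\rho)/\rho}$, respectively. □

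### A.2. Proofs for Section 4

The first five lemmas concern a sequence of triples $(P,Q,\ell)$ with
$$P\in\mathcal F(0),\qquad Q\in\mathcal G,\qquad d(P,Q)^2\le e^{-\ell},\qquad\ell\to\infty.\tag{A.1}$$
We suppress the index and pass to subsequences freely. After translating both distributions and moving a constant from $g$ to $M$, we may assume $E_PX=E_Pf(X)=0$ and $g(0)=0$. Then $|f(0)|\le K$.

Fix $\eta\in(0,1/3)$. The constants $c,C>0$ and those in $O(\cdot)$ may depend on $\rho$, $K$, $\eta$ and the sequence, but not on the index or on $x,y$. All estimates hold for large $\ell$. We write $u\doteq v$ if $|u-v|\le e^{-c\ell}$, uniformly over the stated range. This relation is preserved under multiplication by factors of size $e^{O(\sqrt\ell)}$.

Let $r(y)=E_P\varphi(y-f(X))$ be the density of $Y$ under $P$. We call $y$ *visible* if $r(y)\ge e^{-(1-\eta)\ell}$.

**Lemma A.1.** *We have $r\le1$ everywhere and $r\ge c$ on $[-1,1]$. If $y$ is visible and $|y'-y|\le1$, then $|\log r(y')-\log r(y)|\le C\sqrt\ell\,|y'-y|$.*

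*Proof.* The first bound is clear. The second follows from Jensen's inequality and $Ef(X)^2\le K^2$. For the third we use Jensen's inequality as in [10]:
$$\Big(\frac{r'(y)}{r(y)}\Big)^2\le E(N^2\mid Y=y)\le2\log E\big(e^{N^2/2}\mid Y=y\big)=-2\log\big(\sqrt{2\pi}\,r(y)\big).$$
Hence the square root of the right-hand side is $1$-Lipschitz in $y$. It is $O(\sqrt\ell)$ at visible points, and the claim follows. □

Put $h=e^{-\eta\ell/7}$ and $T_h(x)=h^{-1}(1-|x|/h)_+$. Define the smoothed densities
$$p(x)=E_PT_h(x-X),\qquad q(z)=E_QT_h(z-M),$$
and let $w_y(x)=p(x)\varphi(y-f(x))/r(y)$.

**Lemma A.2.** *For all $x$ and all visible $y$,*
$$w_y(x)=\big(1+O(h\sqrt\ell)\big)\,q(x-g(y))+O(h).$$

*Proof.* Let $J=[y,y+h^3]$ and $\pi_J=P(Y\in J)$. By Lemma A.1, $\pi_J=h^3r(y)(1+O(h))$. Visibility means $e^{-\ell}\le h^7r(y)$, so $e^{-\ell}\le2h^4\pi_J$. For every rectangle $A\subset\mathbb R\times J$, we obtain
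$$|P(A)-Q(A)|\le e^{-\ell/2}\big(2\sqrt{P(A)}+e^{-\ell/2}\big)\le Ch^2\pi_J .$$
The function $T_h$ is bounded by $1/h$, and its upper level sets are intervals. Integrating over the levels gives
$$E_P(T_h(x-X)\mid Y\in J)=E_Q(T_h(x-X)\mid Y\in J)+O(h).\tag{A.2}$$
The expectation on the right equals $E_Q(q(x-g(Y))\mid Y\in J)$. Since $q$ is $h^{-2}$-Lipschitz, this is $q(x-g(y))+O(h)$. The left-hand side of (A.2) equals
$$\pi_J^{-1}E_P\Big(T_h(x-X)\int_J\varphi(y'-f(X))\,dy'\Big).$$
Where the integrand is nonzero, the argument of $\varphi$ is $y-f(x)+O(h)$. Treating $|s|\le3\sqrt\ell$ and $|s|>3\sqrt\ell$ separately, we have
$$\varphi(s+O(h))=(1+O(h\sqrt\ell))\varphi(s)+O(e^{-4\ell}).$$
So the left-hand side of (A.2) is $(1+O(h\sqrt\ell))w_y(x)+O(h)$. □

Define
$$\omega=\log q,\qquad \xi=\log p-f^2/2,\qquad \Lambda=\log(r/\varphi).$$

**Lemma A.3.** *Along a subsequence, the following hold.*

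1. *$P$ and $Q$ converge weakly to a common limit $P_\infty$. The functions $f$ and $g$ converge locally uniformly to $f_\infty$ and $g_\infty$, where $f_\infty$ is nonconstant and $g_\infty$ is strictly monotone.*
2. *There is $c_0>0$ such that, with $D=c_0\sqrt\ell$, the function $q$ is positive on $[-2D,2D]$ and*
$$\xi(x)+yf(x)-\Lambda(y)\doteq\omega(x-g(y))\tag{A.3}$$
*whenever $y$ is visible and $|x-g(y)|\le2D$.*

*Proof.* (1) The limits of $P$, $f$ and $g$ exist by tightness and the Arzelà–Ascoli theorem. By (2.1), $Q$ has the same limit as $P$. The fifth moment bound makes moments of order at most four converge under $P$. In particular, $f_\infty(X)$ is nondegenerate under $P_\infty$.

Under $Q$, the pair $(Y,M)$ converges in distribution to $(Y,X-g_\infty(Y))$ under $P_\infty$. So $M$ is tight and $P_\infty$ has the form (1.2). The conditional distribution of $X$ given $Y=y$ under $P_\infty$ thus has two versions which are weakly continuous in $y$. One is a fixed distribution shifted by $g_\infty(y)$. The other is the distribution of $X$ reweighted by $\varphi(y-f_\infty(x))$. As $Y$ has a positive density, they agree for all $y$. The reweighted distributions are distinct for distinct $y$, so $g_\infty$ is injective and hence strictly monotone.

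(2) By (1), there is $a_0\in(0,1)$ such that $[-a_0,a_0]\subset g([-1,1])$. For $|a|\le a_0$, let $y(a)$ be the smallest solution of $g(y)=a$ in $[-1,1]$. This function is measurable, and $y(a)\to g_\infty^{-1}(a)$.

For $|y|\le1$ we have $w_y(x)\ge e^{-C(1+|x|)}w_0(x)$. Lemma A.2 therefore gives
$$q(x-a)\ge e^{-C(1+|x|)}q(x)-Ch,\qquad|a|\le a_0 .$$
By tightness of $M$, there is a point $x_0=O(1)$ with $q(x_0)\ge c$. Moving from $x_0$ to $z$ in $O(1+|z|)$ steps, we obtain
$$q(z)\ge e^{-C(1+z^2)}-C(1+|z|)h .$$
For small $c_0$, this is at least $h^{1/2}$ on $[-2D,2D]$. Taking logarithms in Lemma A.2 now gives (A.3). □

We solve (A.3) by convolution with smooth functions, a classical device for functional equations [1]. Put $E_\theta(x)=\int_0^xe_\theta(s)\,ds$, so that $e_\theta(x)=x+\theta E_\theta(x)$.

**Lemma A.4.** *Along a subsequence, there are numbers $A,b,\theta,\omega_0,\omega_1,\omega_2$ such that*
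$$f(x)\doteq A+b\,e_\theta(x),\qquad\omega(x)\doteq\omega_0+\omega_1x-\omega_2E_\theta(x),\qquad|x|\le D.\tag{A.4}$$
*Here $\theta=O(\ell^{-1/2})$, $b\to b_\infty\ne0$, $\omega_1\to0$ and $\omega_2\to1+b_\infty^2$. Moreover,*
$$g_\infty(y)=\frac{b_\infty y}{1+b_\infty^2},\qquad\rho_\infty:=\frac{b_\infty^2}{1+b_\infty^2}\ge\rho,\qquad\delta(P)^2\le\frac{\theta^2}2+o(1/\ell).$$

*Proof.* Subtracting (A.3) at $y=0$ from (A.3) at $y=y(a)$ gives
$$\omega(x-a)\doteq\omega(x)+y(a)f(x)+\Lambda(0)-\Lambda(y(a)),\qquad|x|\le D,\ |a|\le a_0.\tag{A.5}$$
Since $y(a)$ converges boundedly to a strictly monotone function, we can choose a smooth $\chi$ supported in $(-a_0,a_0)$ with
$$\int\chi=0,\qquad\int\chi(a)y(a)\,da=1,\qquad\|\chi'\|_\infty\le C.$$
Let $F=\omega*\chi$ and $\theta=\int\chi'(a)y(a)\,da$. Integrating (A.5) against $\chi$ and against $\chi'$ yields
$$F\doteq f+\alpha_0,\qquad F'\doteq\theta f+\alpha_1\qquad\text{on }[-D,D],$$
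with bounded $\theta,\alpha_0,\alpha_1$. Thus $F'-\theta F\doteq\alpha_1-\theta\alpha_0$. Solving this linear equation multiplies the error by at most $De^{|\theta|D}=e^{O(\sqrt\ell)}$. This proves the formula for $f$, with bounded $A$ and $b$.

Now take a fixed smooth $\chi_1$ supported in $(-a_0,a_0)$ with $\int\chi_1=1$, and let $G=\omega*\chi_1$. By (A.5), both $G-\omega$ and $G'$ are, in the sense of $\doteq$, affine functions of $f$ with bounded coefficients. Integrating $G'$ gives the formula for $\omega$, with bounded $\omega_1$ and $\omega_2$.

We may assume that all bounded coefficients converge. Since $f_\infty$ is nonconstant, $b_\infty\ne0$. The Lipschitz condition gives $|b\,e_\theta(\pm D)|\le KD+1$, whereas $\max_\pm|e_\theta(\pm D)|\ge D(1+|\theta|D/2)$. Hence $|\theta|D\le C$. Since $E_PX=E_Pf(X)=0$, it follows that $f_\infty(x)=b_\infty x$.

By (A.3) at $y=0$, we have $\log p\doteq\omega+f^2/2+\Lambda(0)$. So $p(x)/p(0)$ converges locally uniformly to the exponential of a polynomial of degree at most two. Also, $p(x)\,dx$ converges weakly to the distribution of $X$ under $P_\infty$, which has mean zero and variance one. That distribution is therefore standard normal. This gives the limits of $\omega_1$ and $\omega_2$, the formula for $g_\infty$, and $\rho_\infty=\lim R^2(P)\ge\rho$.

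Finally,
$$\delta(P)^2\operatorname{Var}f(X)\le E\big(f(X)-A-bX-b\theta/2\big)^2.$$
The event $|X|>D$ contributes $O(D^{-3})=o(1/\ell)$, by the Lipschitz and moment bounds. On $|X|\le D$, the expression inside the square is $\doteq b\theta(E_\theta(X)-1/2)$. On this range $|E_\theta(x)|\le Cx^2$, and $E_\theta(x)\to x^2/2$ locally uniformly. By uniform integrability of $X^4$, the contribution is $b^2\theta^2/2+o(1/\ell)$. Dividing by $\operatorname{Var}f(X)\to b_\infty^2$ completes the proof. □

**Lemma A.5.** *Every sequence (A.1) satisfies $\limsup\ell\,\delta(P)^2\le\kappa(\rho)$.*

*Proof.* Suppose not. Choose $\eta$ and a subsequence with $(1-3\eta)\ell\,\delta(P)^2\ge\kappa(\rho)$. By Lemma A.4, $\theta^2$ is of exact order $1/\ell$, and
$$2\kappa(\rho_\infty)/\theta^2\le(1-3\eta+o(1))\,\ell.\tag{A.6}$$
Replacing $Y$ by $-Y$ if necessary, we may assume $\theta b>0$. Put $k=\omega_2/\theta^2+\omega_1/\theta$. Then $k\theta^2\to1/(1-\rho_\infty)$, and (A.4) becomes
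$$\omega(z)\doteq\text{const}+k\theta z-\omega_2\theta^{-2}e^{\theta z},\qquad|z|\le D.$$

Let $u(y)=e^{-\theta g(y)}$, and write $\nabla^2v(j)=v(j+1)-2v(j)+v(j-1)$. Suppose that the integers $j-1,j,j+1$ are visible and $j=O(\sqrt\ell)$. Taking second differences in $y$ eliminates $\xi$ and $f$ from (A.3), and leaves
$$\nabla^2(\Lambda-k\theta g)(j)\doteq\omega_2\theta^{-2}e^{\theta x}\,\nabla^2u(j),\qquad|x-g(j)|\le1.$$
Compare $x=g(j)$ with $x=g(j)+1$. Since $|\theta g(j)|\le C$ and $|e^\theta-1|$ is of order $\ell^{-1/2}$, we conclude that
$$\nabla^2u(j)\doteq0,\qquad\nabla^2(\Lambda-k\theta g)(j)\doteq0.\tag{A.7}$$

Put $\alpha=1-u(1)$. Then $\alpha\sim\theta g(1)\sim\theta b_\infty/(1+b_\infty^2)$, so $\alpha>0$ and $k\alpha^2\to\rho_\infty$. Define
$$U(s)=-s-\log(1-s)-\frac{s^2}{2\rho_\infty},\qquad0\le s<1.$$
This function has its minimum $-B(\rho_\infty)$ at $s=1-\rho_\infty$, and tends to infinity as $s\to1$. Fix $s_1<1$ with $U(s_1)>0$, and let $j_1=\lfloor s_1/\alpha\rfloor=O(\sqrt\ell)$.

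Suppose that $0,1,\dots,j$ are visible, where $j\le j_1$. Summing (A.7) twice and using $\theta g=-\log u$, we get $u(j)\doteq1-\alpha j$ and
$$\Lambda(j)\doteq\Lambda(0)+j\big(\Lambda(1)-\Lambda(0)-k\theta g(1)\big)-k\log(1-\alpha j).$$
Here $\Lambda(0)$ and $\Lambda(1)$ are bounded, and $k$ is of order $\ell$. Therefore, uniformly in such $j$,
$$\log r(j)=\Lambda(j)-j^2/2+O(1)=kU(\alpha j)+o(\ell).\tag{A.8}$$
Since $kB(\rho_\infty)\sim2\kappa(\rho_\infty)/\theta^2$, it follows from (A.6) and (A.8) that $\log r(j)\ge-(1-2\eta)\ell$. By Lemma A.1, $j+1$ is visible as well.

The points $0$ and $1$ are visible, so by induction (A.8) holds at $j_1$. As $\alpha j_1\to s_1$, we obtain $r(j_1)\to\infty$. This contradicts $r\le1$. □

*Proof of Theorem 4.1.* Let $\kappa'>\kappa(\rho)$. Lemma A.5 with $\ell=\kappa'/\delta^2$ shows that, for all small $\delta$, every $P\in\mathcal F(\delta)$ and $Q\in\mathcal G$ satisfy $d(P,Q)^2>e^{-\kappa'/\delta^2}$.

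Conversely, take $\rho'>\rho$ close to $\rho$, a small $\eta>0$, and $k=(1-\eta)/(2(1-\rho')\delta^2)$. By Lemma 3.2, the rescaled $P_{k,\rho'}$ and $Q_{k,\rho'}$ belong to $\mathcal F(\delta)$ and $\mathcal G$ for small $\delta$. By Theorem 3.1, their total variation distance is at most $e^{-(1-\eta)\kappa(\rho')/\delta^2}$.

Now use (2.1), and let $\kappa'\downarrow\kappa(\rho)$, $\rho'\downarrow\rho$ and $\eta\downarrow0$. □

*Proof of Corollary 4.2.* (1) We use the Vapnik–Chervonenkis inequalities for relative deviations [3, Theorem 5.1]. Let $\mathbb H_n$ be the empirical distribution of a sample from $H$, and consider a class of sets with shatter coefficients $S(\cdot)$. With probability at least $1-2t$, every set $A$ in the class satisfies
$$|\mathbb H_n(A)-H(A)|\le2\sqrt{\max\{\mathbb H_n(A),H(A)\}}\ \sqrt{\frac{\log S(2n)+\log(4/t)}n}.$$
For rectangles, $S(2n)\le(2n+1)^4$. Hence $d(\mathbb H_n,H)\le C\sqrt{\log n/n}$ with probability at least $1-2/n$. On this event, the $d$-distance from $\mathbb H_n$ to the true class is at most
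$$C\sqrt{\log n/n}+\sqrt{\beta_n}\le e^{-(1-o(1))\ell_n/2}.$$
By Theorem 4.1, the two classes are at $d$-distance at least $e^{-(1-\eta)\ell_n/2}$ for some $\eta>0$. So the true class is the nearest one for large $n$.

(2) By Theorem 4.1, there are $\eta>0$, $P\in\mathcal F(\delta_n)$ and $Q\in\mathcal G$ with $\|P-Q\|_{tv}\le e^{-(1+\eta)\ell_n}$ for large $n$. If $\ell_n=\log n$, then $\|P^{\otimes n}-Q^{\otimes n}\|_{tv}\le n^{-\eta}$. Otherwise $\|P-Q\|_{tv}\le\beta_n$, so $P$ is admissible under both hypotheses. In either case the risk is at least $1-n^{-\eta}$. □

*Proof of Theorem 4.3.* If the claim fails, take a counterexample for each $c=1/i$, $i\ge5$. By (2.1), these form a sequence (A.1) with $\ell=\log(1/(4\varepsilon))$. Along a subsequence, (A.4) gives the asserted approximation with a fixed $c>0$, which is a contradiction. □

*Proof of Theorem 4.4.* **The score.** Put $\sigma=(1+b^2)^{-1/2}$, $\lambda=b\sigma$, $W=\sigma Y$ and $V=(X-\lambda W)/\sigma$. Under $P_0$, the variables $W$ and $V$ are independent standard normal, with $X=\lambda W+\sigma V$ and $Y-bX=\sigma W-\lambda V$. Moreover,
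$$\frac{dP_\gamma}{dP_0}=\exp\big(\gamma S-\gamma^2\psi(X)^2/2\big),\qquad S=(Y-bX)\psi(X).$$
Expand $\psi=\sum_\nu\psi_\nu H_\nu$ and $S=\sum_{l,m}c_{lm}H_l(W)H_m(V)$ in monic Hermite polynomials. By their generating function, products of Hermite polynomials transform under orthogonal maps like the corresponding monomials. Expanding $(\sigma w-\lambda v)(\lambda w+\sigma v)^\nu$ therefore gives
$$c_{lm}=\psi_\nu\,\frac{\nu!}{l!\,m!}\,\lambda^{l-1}\sigma^{m+1}(l-mb^2),\qquad\nu=l+m-1.$$
Consider the indices with $l\ge1$ and $m\ge2$. For $\nu\ge3$, they include $(1,\nu)$ and $(\nu-1,2)$, and $l-mb^2$ cannot vanish at both. For $\nu=2$, the only such index is $(1,2)$. Thus
$$c_{lm}=0\text{ for all }l\ge1,\ m\ge2\quad\Longleftrightarrow\quad j=2.\tag{A.9}$$

**Necessity.** It suffices to find $Q_\gamma\in\mathcal G$ at squared Hellinger distance $O(\gamma^{2j})$ from $P_\gamma$. The affinity of the product measures then stays bounded away from zero along any subsequence where $n\gamma_n^{2j}$ is bounded.

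For $j=1$, take $Q_\gamma=P_0$. The Kullback–Leibler divergence is $\gamma^2E\psi(X)^2/2$.

For $j=2$, (A.9) gives $S=S_1(W)+S_2(V)+VS_3(W)$. Here $S_1$ and $S_2$ are polynomials of degree at most three with Gaussian mean zero, and $S_3$ has degree at most two. Under $Q_\gamma$, let $W$ and $M'$ be independent with densities proportional to $\varphi e^{\gamma S_1}$ and $\varphi e^{\gamma S_2}$ on $[-\gamma^{-1/4},\gamma^{-1/4}]$, and let $V=\gamma S_3(W)+M'$. This is a backward model with slope at most $1/2+o(1)$ on the support of $Y$. On $|w|,|v|\le\gamma^{-1/5}$, both densities equal
$$\varphi(w)\varphi(v)\big(1+\gamma S+O(\gamma^2\Pi(w,v))\big)$$
for a fixed polynomial $\Pi$, and the last factor tends uniformly to one. Both distributions have mass $O(\gamma^4)$ outside this square. The Hellinger bound follows.

**A statistic that is constant under $\mathcal G$.** Let $\phi_y(s)=E_{P_\gamma}(e^{isX}\mid Y=y)$ and
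$$\Phi_\gamma(y,s)=\phi_y(s)^2\phi_y(-2s).$$
This is a value of the bispectrum, which is unchanged by shifts of the conditional distribution. It is smooth in $(\gamma,y,s)$ by dominated convergence. We claim that for some $s$,
$$\Phi_\gamma(y,s)=C(\gamma)+\gamma^j\Psi(y)+O(\gamma^{j+1})\tag{A.10}$$
locally uniformly in $y$, where $\Psi$ is continuous and nonconstant.

The function $\Phi_0=e^{-3\sigma^2s^2}$ is free of $y$. The coefficient of $\gamma$ is
$$\Phi_0\sum_{l\ge0,\ m\ge2}c_{lm}H_l(\sigma y)(i\sigma s)^m\big(2+(-2)^m\big).$$
By (A.9), this is constant in $y$ for every $s$ exactly when $j=2$. This proves the claim for $j=1$.

For $j=2$, note that $-\partial_s^2\Phi_\gamma(y,0)=6\operatorname{Var}(X\mid Y=y)$. It suffices to show that the $\gamma^2$ coefficient of this variance depends on $y$. Write $f(x)=bx+\gamma\psi(x)$, $b_1=f'(0)$ and $\epsilon=f''$, which is a nonzero multiple of $\gamma$. The negative conditional log-density is $x^2/2+(y-f(x))^2/2$, up to a constant. It has a critical point $x_0=\lambda\sigma y+O(\gamma)$. With $t=b_1+\epsilon x_0$, its expansion in $z=x-x_0$ is
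$$\text{const}+\tfrac12(t^2+b_1/t)z^2+\tfrac12t\epsilon z^3+\tfrac18\epsilon^2z^4.$$
By parity, the cubic term has no first-order effect on the variance. Since $t=b+O(\gamma)$, we obtain
$$\operatorname{Var}(X\mid Y=y)=(t^2+b_1/t)^{-1}+C'\epsilon^2+O(\gamma^3),$$
where $C'$ does not depend on $y$. Finally,
$$t^2+b_1/t=1+b_1^2+(2b_1-1/b_1)\epsilon x_0+(1+b_1^{-2})\epsilon^2x_0^2+O(\gamma^3),$$
and $2b_1-1/b_1=O(\gamma)$ because $b^2=1/2$. The $\gamma^2$ coefficient of the variance is thus a polynomial of degree exactly two in $y$. This proves (A.10).

**Sufficiency.** Choose $\zeta\in\mathbb C$ with $|\zeta|=1$, a constant $c>0$, and disjoint compact intervals $I_1,I_2$ of positive length such that
$$\min_{I_1}\operatorname{Re}(\zeta\Psi)\ge\max_{I_2}\operatorname{Re}(\zeta\Psi)+3c.$$
Divide each interval into $n$ equal cells. From each cell containing at least three values of $Y$, take the first three observations and compute $\operatorname{Re}(\zeta e^{is(X_1+X_2-2X_3)})$.

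Under $P_{\gamma_n}$, the density of $Y$ is bounded below on both intervals. The expected number of such cells in each interval is therefore at least $2c'n$ for some $c'>0$. Changing one observation changes this number by at most one, so it exceeds $c'n$ with probability tending to one.

Decide for $P_{\gamma_n}$ if both counts exceed $c'n$ and the average of the statistics over $I_1$ exceeds that over $I_2$ by $c\gamma_n^j$. Given the values of $Y$, the statistics are bounded and independent. Under any $Q\in\mathcal G$, their conditional means agree up to $O(1/n)$, since $g$ is $K$-Lipschitz. Under $P_{\gamma_n}$, (A.10) shows that the conditional mean of the difference of averages is at least $2c\gamma_n^j$ for large $n$. By Chebyshev's inequality, the risk tends to zero when $n\gamma_n^{2j}\to\infty$. □

## References

[1] J. Aczél, *Lectures on Functional Equations and Their Applications*, Academic Press, 1966.

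[2] B. C. Arnold, E. Castillo and J. M. Sarabia, *Conditional Specification of Statistical Models*, Springer, 1999.

[3] S. Boucheron, O. Bousquet and G. Lugosi, Theory of classification: a survey of some recent advances, *ESAIM Probab. Stat.* 9 (2005), 323–375.

[4] P. Bühlmann, J. Peters and J. Ernest, CAM: causal additive models, high-dimensional order search and penalized regression, *Ann. Statist.* 42 (2014), 2526–2556.

[5] J. Chen and H. Rubin, Bounds for the difference between median and mean of gamma and Poisson distributions, *Statist. Probab. Lett.* 4 (1986), 281–283.

[6] E. B. Dynkin, Necessary and sufficient statistics for a family of probability distributions, *Uspekhi Mat. Nauk* 6 (1951), 68–90.

[7] T. S. Ferguson, Location and scale parameters in exponential families of distributions, *Ann. Math. Statist.* 33 (1962), 986–1001.

[8] P. O. Hoyer, D. Janzing, J. M. Mooij, J. Peters and B. Schölkopf, Nonlinear causal discovery with additive noise models, *Advances in Neural Information Processing Systems* 21 (2009), 689–696.

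[9] M. E. Jakobsen, R. D. Shah, P. Bühlmann and J. Peters, Structure learning for directed trees, *J. Mach. Learn. Res.* 23 (2022).

[10] W. Jiang and C.-H. Zhang, General maximum likelihood empirical Bayes estimation of normal means, *Ann. Statist.* 37 (2009), 1647–1684.

[11] S. Kpotufe, E. Sgouritsa, D. Janzing and B. Schölkopf, Consistency of causal inference under the additive noise model, *Proc. 31st International Conference on Machine Learning*, 2014.

[12] J. M. Mooij, J. Peters, D. Janzing, J. Zscheischler and B. Schölkopf, Distinguishing cause from effect using observational data: methods and benchmarks, *J. Mach. Learn. Res.* 17 (2016).

[13] C. Nowzohour and P. Bühlmann, Score-based causal learning in additive noise models, *Statistics* 50 (2016), 471–485.

[14] J. Peters, J. M. Mooij, D. Janzing and B. Schölkopf, Causal discovery with continuous additive noise models, *J. Mach. Learn. Res.* 15 (2014), 2009–2053.

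[15] A. Sokol, M. H. Maathuis and B. Falkeborg, Quantifying identifiability in independent component analysis, *Electron. J. Stat.* 8 (2014), 1438–1459.

[16] K. Zhang and A. Hyvärinen, On the identifiability of the post-nonlinear causal model, *Proc. 25th Conference on Uncertainty in Artificial Intelligence*, 2009, 647–655.
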